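\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\def\XX{{\mathbb X}}
\def\BB{{\mathbb B}}
\def\RR{{\mathbb R}}
\def\PP{{\mathbf P}}
\def\tn{|\!|\!|}

\title{Minimum Sobolev norm interpolation of derivative data\\ at clustered points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chandrasekaran, Gorman, and Mhaskar proved that derivative data of a Sobolev function can be interpolated by a diffusion polynomial which is a near best approximation in the Sobolev norm, with degree inversely proportional to the minimal separation of the nodes. We show that on a compact manifold the minimal separation can be replaced by the least diameter of a set of $m+2$ nodes, counted with multiplicity, where $m$ is the number of continuous derivatives provided by the Sobolev embedding. Smaller clusters may collapse at no cost. One linear operator serves for all such Sobolev norms, and no hypothesis on dual functions is needed. The order of the degree and the size of the clusters are best possible. For $1<p<\infty$ and nodes which are quasi-uniform apart from clusters of bounded size, we also determine the best constant of approximation up to a bounded factor, by a formula which examines one cluster at a time.
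\end{abstract}

\section{Introduction}

By a classical theorem of Faber, no choice of nodes on an interval makes Lagrange interpolation converge uniformly for every continuous function. Convergence can be restored by letting the degree exceed the number of nodes. Erd\H{o}s, Kro\'o, and Szabados \cite{EKS} characterized the systems of $n$ nodes at which polynomials of degree $(1+\epsilon)n$ can interpolate and give near best approximation at the same time. One of their two conditions is a lower bound on the minimal separation $\eta$ of the nodes.

The same quantity governs the multivariate theory. Mhaskar, Narcowich, Sivakumar, and Ward \cite{MNSW} gave a general duality argument which yields near best interpolants of degree $\sim\eta^{-1}$. Versions for Sobolev norms were obtained on the sphere in \cite{NSWW} and on the torus in \cite{CJM}. Chandrasekaran, Gorman, and Mhaskar \cite[Theorem~2.2]{CGM} extended these to derivative data and diffusion polynomials, again with degree $\sim\eta^{-1}$. Their theorem shows that the interpolating polynomial of minimum Sobolev norm stays bounded in that norm. It assumes that there are dual functions whose Sobolev derivatives have small supports, a condition verified there when the order of smoothness is an even integer. Li \cite{Li1} studied the limit of minimum norm interpolants as the degree tends to infinity. The recent inverse estimates for kernel spaces in \cite{HR,SL} are again stated in terms of $\eta$.

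For merely continuous functions, the dependence on $\eta$ cannot be avoided. For smooth functions it is a serious defect: a single pair of close nodes makes the degree bound arbitrarily large, although the data at such a pair amount to little more than one extra derivative. Close pairs occur whenever grids overlap or nodes are drawn at random.

In this paper we remove this defect on compact manifolds. If the Sobolev norm has order $\beta$ in $L^p$, the dimension is $q$, and $m<\beta-q/p$, then clusters of up to $m+1$ nodes, counted with multiplicity, have no influence on the degree. We prove that this is sharp. The effect of larger clusters depends on their shape, and we give a two-sided estimate for it.

Colliding nodes have been studied in related problems. In one variable, divided differences describe exponential systems under a weakened gap condition \cite{AI,BKL}, and Kilgore and Prestin \cite{KP} let up to $m+1$ nodes coalesce near each endpoint in the simultaneous approximation of $C^m$ functions. Fourier matrices with clustered nodes are analyzed in \cite{BDGY,KN,Li2}; the last two papers show that the shape of a cluster matters in several variables. Those estimates concern arbitrary data, and necessarily degenerate as nodes collide. We know of no earlier multivariate theorem on near best interpolation in Sobolev norms whose degree and constant remain bounded in this limit.

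Our main tool is the interpolation operator of Kergin \cite{Kergin}, in the integral form of Micchelli and Milman \cite{MM}. Its stability under collisions has been exploited for a different purpose in \cite{GS}. We combine it with the localized kernels of \cite{FM,CGM}, a standard Neumann series correction, and a multiscale decomposition in the manner of Frazier and Jawerth \cite{FJ}.

We state the results in Section~\ref{mainsect} and list the known facts on which they rest in Section~\ref{asssect}. Sections~\ref{prepsect}--\ref{approxsect} develop the tools. Section~\ref{approxsect} also recovers the theorem of \cite{CGM} in its abstract setting, with a linear operator. The main results are proved in Section~\ref{pfsect} and illustrated in Section~\ref{examplesect}.

\section{Main results}\label{mainsect}

Let $\XX$ be a smooth, compact, connected Riemannian manifold of dimension $q$ without boundary. We write $\rho$ for the geodesic distance, $\BB(x,r)$ for the open balls, and $\mu^*$ for the normalized volume. Let $r_0$ be the smaller of $1$ and a quarter of the injectivity radius. We choose an orthonormal basis in each tangent space, and write
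$$
f_{x,\delta}(v)=f(\exp_x(\delta v)),\qquad v\in\RR^q,\quad |v|\le 2,\quad 0<\delta\le r_0.
$$
Let $\{\phi_i\}$ be a real orthonormal basis of $L^2(\mu^*)$ with $-\Delta\phi_i=\lambda_i^2\phi_i$, $\lambda_i\ge0$. The diffusion polynomials of degree $<N$ form the space $\Pi_N=\operatorname{span}\{\phi_i:\lambda_i<N\}$. We put $\hat f(i)=\int f\phi_i\,d\mu^*$, and fix an integer $S>q$.

\medskip\noindent\textbf{Constant convention.}
\emph{The letter $c$ stands for a positive constant which may change from place to place. It may depend on the space, on $p$, on the masks, and on the integers $m$, $\ell$. It never depends on the nodes, the data functionals, the degree, or the function. We write $A\sim B$ if $A\le cB$ and $B\le cA$.}

\begin{definition}
A mask of type $\beta\in\RR$ is a positive, even function $b\in C^{S+1}(\RR)$ such that $b(t)\sim(1+t)^{-\beta}$ and $|t^ib^{(i)}(t)|\le c\,b(t)$ for $t\ge0$, $i\le S+1$.
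\end{definition}

This includes the masks of \cite{CGM}, for instance $(1+t^2)^{-\beta/2}$. Products and quotients of masks are masks. As in \cite{CGM}, the space $W_{p,b}$ consists of those $f\in L^p$ for which some $f^{(b)}\in L^p$ satisfies $b(\lambda_i)\widehat{f^{(b)}}(i)=\hat f(i)$ for all $i$. We write
$$
\|f\|_{p,b}=\|f^{(b)}\|_p,\qquad E_N(f)=\min_{P\in\Pi_N}\|f-P\|_{p,b},\qquad s=\beta-q/p,
$$
and $1/p+1/p'=1$. The constant mask $1$ gives the $L^p$ norm. If $s>m$, then $W_{p,b}\subset C^m(\XX)$; see Section~\ref{kernsect}.

\begin{definition}
A scheme consists of a finite, non-empty set $Y\subset\XX$ of nodes and, for each $y\in Y$, an integer $k_y\ge0$ and a non-zero linear space $\Lambda_y$ of functionals $f\mapsto Lf(y)$, where the $L$ are differential operators of order $\le k_y$. It is a Hermite scheme if each $\Lambda_y$ contains all such functionals. Its order is $k=\max k_y$. For $Z\subseteq Y$, let
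$$
\Lambda_Z=\bigoplus_{y\in Z}\Lambda_y,\qquad w(Z)=\sum_{y\in Z}(k_y+1).
$$
We call $w(Z)$ the weight of $Z$. For an integer $m\ge k$, the $m$-th separation is
\begin{equation}\label{etadef}
\eta_m=\min\Big(\{r_0\}\cup\{\operatorname{diam}Z : Z\subseteq Y,\ w(Z)\ge m+2\}\Big).
\end{equation}
We write $f\equiv g$ if $\xi(f)=\xi(g)$ for all $\xi\in\Lambda_Y$.
\end{definition}

Every set $Z$ in \eqref{etadef} has at least two nodes, so $\eta_m\ge\min(r_0,\eta)$, where $\eta$ is the minimal separation of $Y$. The ratio $\eta_m/\eta$ can be arbitrarily large.

\begin{example}
Suppose that data of order $k_i$ are given on a set $Y_i$ with minimal separation at least $\delta\le r_0$, and that $\sum_i(k_i+1)\le m+1$. A set of diameter $<\delta$ contains at most one point of each $Y_i$. Hence $\eta_m\ge\delta$, however the sets $Y_i$ are placed relative to each other.
\end{example}

Let $s>k$. We denote by $K(N)\in[1,\infty]$ the least constant such that for every $f\in W_{p,b}$ there is $P\in\Pi_N$ with
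\begin{equation}\label{Kdef}
P\equiv f,\qquad \|f-P\|_{p,b}\le K(N)E_N(f).
\end{equation}
The constant $K(N,r)\ge K(N)$ is defined in the same way, with the error measured in the norm
\begin{equation}\label{rnorm}
\tn f\tn_r=\|f\|_{p,b}+r^{-\beta}\|f\|_p.
\end{equation}
Neither constant changes if $E_N(f)$ is replaced by $\|f\|_{p,b}$, since we may first subtract a best approximation from $f$. In this notation, \cite[Theorem~2.2]{CGM} says that $K(N)\le c$ for some $N\sim\eta^{-1}$, provided that suitable dual functions exist. We now state our main theorem.

\begin{theorem}\label{maintheo}
Let $m\ge0$ be an integer. There is a constant $C_m\ge m+2$, depending only on $\XX$ and $m$, with the following property. For every scheme of order $\le m$ and every
$$
N\ge C_m/\eta_m,
$$
there is a linear operator $\PP_N:C^m(\XX)\to\Pi_N$ with $\PP_Nf\equiv f$, such that the following statements hold for all $1\le p\le\infty$ and all masks $b$ of type $\beta>m+q/p$.

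\noindent{\rm(a)} Let $a$ be a mask of type $\gamma$, where $a=b$, or $a=1$, or $0<\gamma<\beta$. Then
\begin{equation}\label{mainest}
\|f-\PP_Nf\|_{p,a}\le cN^{\gamma-\beta}E_{N/2}(f),\qquad f\in W_{p,b}.
\end{equation}
{\rm(b)} We have $K(N)\le K(N,1/N)\le c$. If $p=2$, then
\begin{equation}\label{hilbertest}
K(N)\le 1+c(N\eta_m)^{-2(s-m)}.
\end{equation}
\end{theorem}

In particular, there is a polynomial $P$ of minimum norm $\|P\|_{p,b}$ among those in $\Pi_N$ with $P\equiv f$, and it satisfies $\|P\|_{p,b}\le c\|f\|_{p,b}$. Finding it requires only the data. If a value of $f$ is among the data in every ball of radius $\delta$, then Lemma~\ref{zerolemma} gives $\|f-P\|_p\le c\delta^\beta\|f\|_{p,b}$.

The next theorem gives a converse.

\begin{theorem}\label{lowertheo}
Let $1\le p\le\infty$, $s>k$, $d=\lfloor s\rfloor$, and $0<\delta\le r_0$. Let $Z\subseteq Y$ satisfy one of the following conditions:

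\noindent{\rm(i)} the scheme is a Hermite scheme, $w(Z)\ge d+2$, and $Z$ lies on a geodesic segment of length $\delta$;

\noindent{\rm(ii)} $\dim\Lambda_Z>\binom{d+q}{q}$ and $\operatorname{diam}Z\le\delta$.

\noindent Then
\begin{equation}\label{lowerest}
K(N)\ge c(N\delta)^{s-d-1},\qquad N\ge1.
\end{equation}
\end{theorem}

The exponent is negative, so a bound on $K(N)$ forces $N\ge c/\delta$. Let $s$ not be an integer, and let $m=\lfloor s\rfloor$. Part (i) shows that the order $\eta_m^{-1}$ in Theorem~\ref{maintheo} cannot be lowered on any manifold. On the circle it is the exact order of the least possible degree for \emph{every} Hermite scheme. The same is true in all dimensions for Hermite schemes with all $k_y=k$ if $s<2k+1$, because two nodes then have weight at least $m+2$. For such schemes, the minimal separation is thus the right quantity when $s<2k+1$, and by Theorem~\ref{maintheo} it ceases to be so when $s>2k+1$. Example~\ref{sharpexample} shows that the condition $\beta>m+q/p$ is sharp as well.

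For an arbitrary scheme, let $\ell=(k+1)\binom{d+q}{q}$. A set of weight at least $\ell+2$ has more than $\binom{d+q}{q}$ nodes. Hence, by part (ii), $K(N)$ can be bounded only in the range $N\ge c/\eta_\ell$. Our last theorem concerns degrees of this order and higher.

We fix an even $h\in C^\infty(\RR)$ with $0\le h\le1$, $h(t)=1$ for $|t|\le1/2$, and $h(t)=0$ for $|t|\ge1$. For $y\in Y$, $0<\delta\le r_0$, and a multi-index $\alpha$, let $\psi_{y,\delta,\alpha}$ vanish outside $\BB(y,\delta)$ and satisfy
$$
\psi_{y,\delta,\alpha}(\exp_y(\delta v))=v^\alpha h(|v|),\qquad |v|<1.
$$
Given an integer $\ell$ and $0<r\le r_0$, we put $\delta_j=2^{-j}r$ for $j\ge0$. The local moments of $\xi\in\Lambda_Y$ at the scales between $t$ and $r$ are measured by
\begin{equation}\label{momentdef}
[\xi]_t=\Bigg(\sum_{j:\ \delta_j\ge t}\ \sum_{y\in Y}\ \sum_{|\alpha|\le\ell}\big|\delta_j^s\,\xi(\psi_{y,\delta_j,\alpha})\big|^{p'}\Bigg)^{1/p'},\qquad 0\le t\le r.
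\end{equation}
We join two nodes if their distance is less than $r$, and call the connected components of this graph \emph{clusters}.

\begin{theorem}\label{exacttheo}
Let $1<p<\infty$, $s>k$, let $\ell\ge k$ be any integer, and let $C_\ell/\eta_\ell\le1/r\le N$. Then every cluster has weight at most $\ell+1$, and
\begin{equation}\label{exactest}
K(N,r)\sim\max_{Z\ \mathrm{cluster}}\ \max_{0\ne\xi\in\Lambda_Z}\frac{[\xi]_0}{[\xi]_{1/N}}.
\end{equation}
Suppose also that every ball of radius $Dr$ contains a node $y$ such that $f\mapsto f(y)$ belongs to $\Lambda_y$. Then \eqref{exactest} holds with $K(N)$ in place of $K(N,r)$, with constants depending also on $D$.
\end{theorem}

No relation between $\ell$ and $\beta$ is required. Each inner maximum is taken over a space of bounded dimension. For $p=2$, its square is the largest generalized eigenvalue of a pair of Gram matrices. We evaluate it in a typical case in Example~\ref{tripleexample}.

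\section{Assumptions}\label{asssect}

The theorems above have no hypotheses besides those stated. This section lists the known properties of $\XX$ which we use. They hold also for the data-defined spaces and operators of \cite[Section~3]{CGM}, and we take them as assumptions in Section~\ref{approxsect}.

\subsection{The space}

The space is bounded, the $\phi_i$ are bounded, each $\Pi_n$ has finite dimension, and a function in $L^1$ is determined by its coefficients. The last property is implicit in \cite{CGM}, where it is needed to define $f^{(b)}$. Further,
\begin{equation}\label{ballmeasure}
\mu^*(\BB(x,r))\sim r^q,\qquad x\in\XX,\quad 0<r\le1.
\end{equation}
Let $H\in C^{S+1}(\RR)$ be even, supported on $[-1,1]$, and constant on $[-1/4,1/4]$. The Gaussian bound on the heat kernel implies that $\Phi_n(H;x,y)=\sum_iH(\lambda_i/n)\phi_i(x)\phi_i(y)$ satisfies
\begin{equation}\label{kernloc}
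|\Phi_n(H;x,y)|\le c\|H\|_{C^{S+1}}\,n^q(1+n\rho(x,y))^{-S},\qquad n\ge1;
\end{equation}
see \cite{FM} and \cite[Section~4.2]{CGM}. We denote by $\sigma_n$ the operator with kernel $\Phi_n(h;x,y)$. It maps into $\Pi_n$ and is the identity on $\Pi_{n/2}$.

\subsection{The operators}

We fix finitely many smooth vector fields which span every tangent space. Let $\mathcal L_m$ be the set of all products of at most $m$ of them, including the identity, and let $q_L$ be the number of factors in $L$. With $L$ acting on the variable $x$,
\begin{equation}\label{derloc}
|L\Phi_n(h;x,y)|\le c\,n^{q+q_L}(1+n\rho(x,y))^{-S},\qquad n\ge1.
\end{equation}
This is \cite[Proposition~4.5]{CGM}; the Gaussian bounds for derivatives of the heat kernel which it requires are in \cite{Kord}. We put
\begin{equation}\label{localnorm}
|f|_{y,\delta}=\sum_{L\in\mathcal L_m}\delta^{q_L}\sup_{\BB(y,\delta)}|Lf|.
\end{equation}
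For $\delta\le r_0$, this is uniformly equivalent to the $C^m$ norm of $f_{y,\delta}$ on the unit ball.

On a data-defined space, $\mathcal L_m$ is instead the given finite family of operators, $q_L$ are their orders, and $m=\max q_L$. As in \cite[Section~5]{CGM}, $Lf$ is then the uniform limit of $L\sigma_nf$ when $f\in W_{p,b}$ and $s>m$.

\section{Preparatory results}\label{prepsect}

Sections~\ref{sparsesect} and \ref{kernsect} use only the assumptions of Section~\ref{asssect}. Section~\ref{manifoldsect} uses the manifold structure.

\subsection{Sparse sets}\label{sparsesect}

Let $0<\vartheta<S-q$ be smaller than the positive types of the masks in the statement under consideration. For $0<\delta\le1$ we set
$$
\omega_{y,\delta}(x)=(1+\rho(x,y)/\delta)^{-q-\vartheta}.
$$
A set is \emph{$(A,\delta)$-sparse}, where $A\ge1$, if each ball of radius $\delta$ contains at most $A$ of its points. By \eqref{ballmeasure}, a ball of radius $2^i\delta$ is covered by $c2^{iq}$ balls of radius $\delta$. Summing over dyadic shells, we obtain for an $(A,\delta)$-sparse set $Y$
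\begin{equation}\label{omegasum}
\int\omega_{y,\delta}\,d\mu^*\le c\delta^q,\qquad \sum_{y\in Y}\omega_{y,\delta}(x)\le cA.
\end{equation}
H\"older's inequality then gives, uniformly in $1\le p\le\infty$,
\begin{equation}\label{onescale}
\Big\|\sum_{y\in Y}z_y\omega_{y,\delta}\Big\|_p\le cA\,\delta^{q/p}\|(z_y)\|_{\ell^p}.
\end{equation}
By \eqref{omegasum} and Schur's test, the kernel $\delta^{-q}\omega_{x,\delta}(y)$ defines an operator on $L^p$ of norm at most $c$. We have $\omega_{x,\delta}\sim\omega_{y,\delta}$ if $\rho(x,y)\le4\delta$. Finally, every point is at distance at least $\rho(x,y)/2$ from $x$ or from $y$, and therefore
\begin{equation}\label{convolution}
\int\omega_{x,\delta}\,\omega_{y,\delta}\,d\mu^*\le c\delta^q\omega_{x,\delta}(y).
\end{equation}

\subsection{Localized kernels}\label{kernsect}

For $n\ge2$, let $\tau_n=\sigma_n-\sigma_{n/2}$. Its multiplier is $g(\lambda_i/n)$, where $g(t)=h(t)-h(2t)$ vanishes for $|t|\le1/4$. If $a$ is a mask of type $\gamma\in\RR$, then $t\mapsto g(t)a(nt)$ has $C^{S+1}$ norm at most $cn^{-\gamma}$. Hence \eqref{kernloc} gives
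\begin{equation}\label{blockkernel}
\Big|\sum_ig(\lambda_i/n)a(\lambda_i)\phi_i(x)\phi_i(y)\Big|\le cn^{q-\gamma}\omega_{x,1/n}(y).
\end{equation}
Let $b$ have type $\beta>0$. Summing \eqref{blockkernel} over dyadic $n$, with $a=b$, shows that the multiplier $b(\lambda_i)$ is bounded on $L^p$. So $W_{p,b}$ is a Banach space and $\|f\|_p\le c\|f\|_{p,b}$. Applying \eqref{blockkernel} to the mask $b/a$ gives $\|\tau_nf\|_{p,a}\le cn^{\gamma-\beta}\|f\|_{p,b}$. Since
\begin{equation}\label{tail}
f-\sigma_nf=\sum_{j\ge1}\tau_{2^jn}f,
\end{equation}
we obtain, for $a=1$ and for $0<\gamma<\beta$,
\begin{equation}\label{jackson}
\|f-\sigma_nf\|_{p,a}\le cn^{\gamma-\beta}\|f\|_{p,b},\qquad n\ge1.
\end{equation}
This holds also for $a=b$, because the $\sigma_n$ are uniformly bounded on $L^p$.

Next, $\tau_n=\sigma_{2n}\tau_n$. Therefore \eqref{derloc}, \eqref{blockkernel}, \eqref{convolution}, and H\"older's inequality yield
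\begin{equation}\label{pointwise}
|L\tau_nf(x)|\le cn^{q_L+q-\beta}\int\omega_{x,1/n}|f^{(b)}|\,d\mu^*
\le cn^{q_L-s}\Big(\int\omega_{x,1/n}|f^{(b)}|^p\,d\mu^*\Big)^{1/p}.
\end{equation}
For $p=\infty$, the last factor is read as $\|f^{(b)}\|_\infty$. No relation between $q_L$ and $s$ is needed here. If $s>m$, then \eqref{tail} converges uniformly after any $L\in\mathcal L_m$ is applied to its terms. On the manifold, this gives the continuous embedding $W_{p,b}\subset C^m(\XX)$.

\begin{lemma}\label{taillemma}
Let $Y$ be $(A,\delta)$-sparse, $0<\delta\le1$, $N\delta\ge1$, and $s>m$. Then
$$
\big\|(|f-\sigma_Nf|_{y,\delta})_{y\in Y}\big\|_{\ell^p}\le cA\,\delta^s(N\delta)^{m-s}\|f\|_{p,b}.
$$
If $\beta\ge m+q+1$, the constant can be chosen independently of $p$.
\end{lemma}

\begin{proof}
Let $z_y=(\int\omega_{y,\delta}|f^{(b)}|^pd\mu^*)^{1/p}$. By \eqref{omegasum}, $\|(z_y)\|_{\ell^p}\le cA\|f\|_{p,b}$. If $x\in\BB(y,\delta)$ and $n\delta\ge1$, then $\omega_{x,1/n}\le c\,\omega_{y,\delta}$. So \eqref{pointwise} gives $|\tau_nf|_{y,\delta}\le c\delta^s(n\delta)^{m-s}z_y$. We sum this over $n=2^jN$, $j\ge1$. Only the factor $\sum_{j\ge1}2^{j(m-s)}$ needs to depend on $p$, and it is at most $1$ if $\beta\ge m+q+1$.
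\end{proof}

\subsection{Three estimates on the manifold}\label{manifoldsect}

The first estimate replaces the support condition on dual functions in \cite{CGM}.

\begin{lemma}\label{bumplemma}
Let $b$ have type $\beta>0$, let $\nu>\beta/2$ be a fixed integer, and let $0<\delta\le r_0$. If $u\in C^\infty(\XX)$ vanishes outside $\BB(y,2\delta)$ and $|u|+\delta^{2\nu}|(I-\Delta)^\nu u|\le1$, then $|u^{(b)}|\le c\delta^{-\beta}\omega_{y,\delta}$.
\end{lemma}

\begin{proof}
We estimate the terms of $u^{(b)}=(\sigma_1u)^{(b)}+\sum_{j\ge1}(\tau_{2^j}u)^{(b)}$. The first is at most $c\|u\|_1\le c\delta^q\le c\delta^{-\beta}\omega_{y,\delta}$, because $\omega_{y,\delta}\ge c\delta^{q+\vartheta}$ and $\vartheta<\beta$.

If $n\delta\le1$, then \eqref{blockkernel} with $a=1/b$ gives
$$
|(\tau_nu)^{(b)}|\le cn^{q+\beta}\delta^q\omega_{y,1/n}\le c\delta^{-\beta}(n\delta)^{\beta-\vartheta}\omega_{y,\delta}.
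$$
If $n\delta>1$, we apply the kernel \eqref{blockkernel} with $a(t)=(1+t^2)^{-\nu}/b(t)$ to $(I-\Delta)^\nu u$, and obtain
$$
|(\tau_nu)^{(b)}(x)|\le c\delta^{-\beta}(n\delta)^{\beta-2\nu}\cdot n^q\int_{\BB(y,2\delta)}\omega_{x,1/n}\,d\mu^*.
$$
The factor after the dot is at most $c$. If $\rho(x,y)\ge4\delta$, it is also at most $c(n\delta)^q(n\rho(x,y))^{-q-\vartheta}$. So it is always at most $c\,\omega_{y,\delta}(x)$. Summing the two geometric series completes the proof.
\end{proof}

In particular, if $a$ is a mask of type $\gamma>0$, or if $a=1$ and $\gamma=0$, then for bounded $|\alpha|$,
\begin{equation}\label{atomest}
|\psi_{y,\delta,\alpha}^{(a)}|\le c\delta^{-\gamma}\omega_{y,\delta}.
\end{equation}

The second estimate extends \eqref{onescale} to all scales at once.

\begin{lemma}\label{maxlemma}
Let $1<p<\infty$, $0<r\le r_0$, $\delta_j=2^{-j}r$, and let $Y$ be $(A,r)$-sparse. Then, with $j\ge0$ and $y\in Y$,
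\begin{align}
\Big\|\Big(\delta_j^{-q/p'}\int\omega_{y,\delta_j}|\varphi|\,d\mu^*\Big)_{j,y}\Big\|_{\ell^p}&\le cA\|\varphi\|_p,\label{analysis}\\
\Big\|\sum_{j,y}z_{j,y}\,\delta_j^{-q/p}\omega_{y,\delta_j}\Big\|_p&\le cA\|(z_{j,y})\|_{\ell^p}.\label{synthesis}
\end{align}
\end{lemma}

\begin{proof}
Let $\mathcal M$ be the Hardy--Littlewood maximal operator. Summation over dyadic shells gives $\delta_j^{-q}\int\omega_{y,\delta_j}|\varphi|d\mu^*\le c\mathcal M\varphi(x)$ for every $x\in\BB(y,\delta_j)$. The annulus $\BB(y,\delta_j)\setminus\BB(y,\delta_{j+1})$ has measure $\sim\delta_j^q$. So the $p$-th power of the $(j,y)$ entry in \eqref{analysis} is at most $c$ times the integral of $(\mathcal M\varphi)^p$ over this annulus. Each point lies in at most $A$ of these annuli, and the maximal theorem gives \eqref{analysis}. The estimate \eqref{synthesis} is dual to \eqref{analysis} with $p'$ in place of $p$.
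\end{proof}

The third is an inequality for functions with scattered zeros. Such inequalities are well known \cite{NWW}; we include a proof for the present norms.

\begin{lemma}\label{zerolemma}
Let $1\le p\le\infty$ and $s>0$. If $f\in W_{p,b}$ has a zero in every ball of radius $\delta$, then $\|f\|_p\le c\delta^\beta\|f\|_{p,b}$.
\end{lemma}

\begin{proof}
Let $\epsilon\in(0,1)$ be a constant to be chosen. We may assume that $\delta\le\epsilon$, since $\|f\|_p\le c\|f\|_{p,b}$. Put $n=\epsilon/\delta$ and $Q=\sigma_nf$. Let $X$ be a maximal set of zeros of $f$ with mutual distances at least $\delta$. The balls $\BB(y,2\delta)$, $y\in X$, cover $\XX$, and $X$ is $(c\epsilon^{-q},1/n)$-sparse. Since $|Q|=|f-Q|$ on $X$, Lemma~\ref{taillemma} with $m=0$ gives
$$
\|(Q(y))_{y\in X}\|_{\ell^p}\le c\epsilon^{-q}n^{-s}\|f\|_{p,b}.
$$
For $x\in\BB(y,2\delta)$, the identity $Q=\sigma_{2n}Q$, the estimate \eqref{derloc}, and the mean value theorem show that
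$$
|Q(x)|\le|Q(y)|+c\epsilon\,n^q\int\omega_{x,1/n}|Q|\,d\mu^*.
$$
Hence $\|Q\|_p\le c\delta^{q/p}\|(Q(y))\|_{\ell^p}+c\epsilon\|Q\|_p$, with $c$ independent of $\epsilon$. We choose $\epsilon$ so that $c\epsilon\le1/2$, and get $\|Q\|_p\le c\delta^\beta\|f\|_{p,b}$. By \eqref{jackson}, $\|f-Q\|_p$ satisfies the same bound.
\end{proof}

\section{Integral representation}\label{intsect}

In this section we represent the data of $f$ by a function which is smooth at the scale $\delta$, even if some nodes are much closer together than $\delta$.

\begin{prop}\label{repprop}
Let the scheme have order $\le m$, and let $0<\delta\le\eta_m/2$. Then $Y$ is $(m+1,\delta)$-sparse. There are linear functionals $e_{y,\alpha}$ on $C^m(\XX)$, depending on $\delta$, such that $|e_{y,\alpha}(f)|\le c|f|_{y,\delta}$ and
\begin{equation}\label{Rdef}
R_\delta f:=\sum_{y\in Y}\sum_{|\alpha|\le m}e_{y,\alpha}(f)\,\psi_{y,\delta,\alpha}\equiv f.
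\end{equation}
\end{prop}

The proof uses Kergin interpolation. Let $U$ be the open unit ball of $\RR^q$, let $v_0,\dots,v_n\in U$ be points which need not be distinct, and let $F\in C^n(U)$. Define
\begin{equation}\label{kergin}
\mathcal KF(v)=\sum_{j=0}^n\int_{\Sigma_j}D^jF\Big(\sum_{i=0}^jt_iv_i\Big)[v-v_0,\dots,v-v_{j-1}]\,dt.
\end{equation}
Here $\Sigma_j=\{t_i\ge0,\ t_0+\dots+t_j=1\}$ carries the uniform measure of mass $1/j!$.

\begin{lemma}[\cite{Kergin,MM}]\label{kerginlemma}
The polynomial $\mathcal KF$ has degree $\le n$, and its coefficients are bounded by $c(n,q)\|F\|_{C^n(U)}$. If a point occurs $i+1$ times among $v_0,\dots,v_n$, then $F$ and $\mathcal KF$ have the same derivatives of all orders $\le i$ at that point.
\end{lemma}

\begin{proof}
The first assertion is clear from \eqref{kergin}. If $F(v)=\varphi(\zeta\cdot v)$ with $\zeta\in\RR^q$, the Hermite--Genocchi formula identifies \eqref{kergin} with Newton's form of the Hermite interpolant of $\varphi$ at the points $\zeta\cdot v_j$, evaluated at $\zeta\cdot v$. So the second assertion holds for such $F$. Every polynomial is a linear combination of such functions, and every $F\in C^n(U)$ is a limit of polynomials in the $C^n$ norm on compact subsets of $U$.
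\end{proof}

\begin{proof}[Proof of Proposition~\ref{repprop}]
The nodes in an open ball of radius $\delta$ form a set of diameter less than $\eta_m$. Their weight, and hence their number, is at most $m+1$.

Let $\Theta=\sum_{y\in Y}\psi_{y,\delta,0}$. Then $0\le\Theta\le m+1$, the derivatives of $\Theta$ of order $i$ are $O(\delta^{-i})$, and $\Theta\ge1$ near every node. The function $\theta(t)=(1-h(t))/t$, with $\theta(0)=0$, is smooth and equals $1/t$ for $t\ge1$. So $\tilde f=f\,\theta(\Theta)$ satisfies $|\tilde f|_{y,\delta}\le c|f|_{y,\delta}$, and $\Theta\tilde f=f$ near every node.

For $y\in Y$, we list the points $\delta^{-1}\exp_y^{-1}(y')$, $y'\in Y\cap\BB(y,\delta)$, each $k_{y'}+1$ times. The list has at most $m+1$ entries. Let $e_{y,\alpha}(f)$ be the coefficient of $v^\alpha$ in the Kergin polynomial of $\tilde f_{y,\delta}$ at these points. Lemma~\ref{kerginlemma} gives the required bound.

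At each node $y'$, the functions $\sum_\alpha e_{y,\alpha}(f)\psi_{y,\delta,\alpha}$ and $\psi_{y,\delta,0}\tilde f$ have the same derivatives up to order $k_{y'}$. For $y'\in\BB(y,\delta)$, this follows from Lemma~\ref{kerginlemma} and the Leibniz rule. At the other nodes, both functions vanish to infinite order. Summing over $y$, we get $R_\delta f\equiv\Theta\tilde f\equiv f$.
\end{proof}

\section{An approximation result}\label{approxsect}

We now show that any such representation of the data can be converted into a diffusion polynomial. Here we need only the assumptions of Section~\ref{asssect}, and $\equiv$ may refer to any family of linear functionals on $W_{p,b}$.

\begin{theorem}\label{abstracttheo}
Let $1\le p\le\infty$, $s>m$, $0<\delta\le1$, and let $Y$ be $(A,\delta)$-sparse. Suppose that $R$ is a linear operator on $W_{p,b}$ such that
\begin{equation}\label{Rcond}
Rf\equiv f,\qquad \|Rf\|_{p,b}\le A\delta^{-s}\big\|(|f|_{y,\delta})_{y\in Y}\big\|_{\ell^p}.
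\end{equation}
Then, for $N\ge c(A)/\delta$, the operator $T=R(I-\sigma_N)$ has norm at most $1/2$, and $\PP=\sigma_N(I-T)^{-1}$ maps $W_{p,b}$ into $\Pi_N$, with
$$
\PP f\equiv f,\qquad \|f-\PP f\|_{p,b}\le cE_{N/2}(f).
$$
Moreover, $K(N)\le c$. If $p=2$, then $K(N)\le1+cA^4(N\delta)^{-2(s-m)}$.
\end{theorem}

\begin{proof}
By \eqref{Rcond} and Lemma~\ref{taillemma}, $\|T\|\le cA^2(N\delta)^{m-s}$, which is at most $1/2$ if $N\delta$ is large enough. Let $u=(I-T)^{-1}f$. Then $\|u\|_{p,b}\le2\|f\|_{p,b}$ and
\begin{equation}\label{erroridentity}
f-\PP f=(u-\sigma_Nu)-Tu=(I-R)(u-\sigma_Nu).
\end{equation}
Hence $\PP f\equiv f$ and $\|f-\PP f\|_{p,b}\le c\|f\|_{p,b}$, so that $K(N)\le c$. On $\Pi_{N/2}$ we have $T=0$ and $\PP=I$. We may therefore replace $\|f\|_{p,b}$ by $E_{N/2}(f)$.

If $p=2$, it suffices to verify \eqref{Kdef} for $f$ orthogonal to $\Pi_N$. Then $E_N(f)=\|f\|_{2,b}$, $\sigma_Nf=0$, and $\PP f=\sigma_NTu$. Thus
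$$
\|f-\PP f\|_{2,b}^2=\|f\|_{2,b}^2+\|\PP f\|_{2,b}^2\le(1+4\|T\|^2)\|f\|_{2,b}^2.\qedhere
$$
\end{proof}

This theorem contains \cite[Theorem~2.2]{CGM}. In that paper one is given operators $L_i$ of orders $q_i$, and functions $\phi_{i,j}$ dual to the functionals $f\mapsto L_if(y_j)$. The function $\phi_{i,j}^{(b)}$ is assumed to be supported within distance $\eta/3$ of $y_j$ and bounded by $c\eta^{q_i-\beta}$. These supports are disjoint for different $j$. Hence $Rf=\sum_{i,j}L_if(y_j)\phi_{i,j}$ satisfies \eqref{Rcond} with $\delta=\min(1,\eta/2)$ and $A\le c$.

\section{Proofs of the main results}\label{pfsect}

\begin{proof}[Proof of Theorem~\ref{maintheo}]
Let $\delta\le\eta_m/2$, and let $a$ be a mask of type $\gamma$, where $\gamma>0$ or $a=1$. Proposition~\ref{repprop}, \eqref{atomest}, and \eqref{onescale} give
\begin{equation}\label{Rbound}
\|R_\delta f\|_{p,a}\le c\delta^{q/p-\gamma}\big\|(|f|_{y,\delta})_{y\in Y}\big\|_{\ell^p}.
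\end{equation}
Put $T=R_\delta(I-\sigma_N)$, where $N\delta\ge1$. By Lemma~\ref{taillemma}, for every mask $b$ with $s>m$,
\begin{equation}\label{Tbound}
\|Tf\|_{p,a}\le c\delta^{\beta-\gamma}(N\delta)^{m-s}\|f\|_{p,b}.
\end{equation}

To make the construction independent of $p$ and $b$, we use the fixed mask $b_0(t)=(1+t^2)^{-\beta_0/2}$ with $\beta_0=m+q+1$. For $a=b=b_0$, the constant in \eqref{Tbound} does not depend on $p$, and $m-s\le-1$. So there is $C\ge m+2$, depending only on $\XX$ and $m$, such that $T$ has norm at most $1/2$ on every $W_{p,b_0}$ when $N\delta=C$. We put $C_m=2C$ and, for $N\ge C_m/\eta_m$, take $\delta=C/N$.

If $f\in C^m(\XX)$, then $Tf$ is smooth. We may therefore define
$$
u=f+\sum_{i\ge0}T^i(Tf),\qquad \PP_Nf=\sigma_Nu,
$$
the series converging in $W_{\infty,b_0}$. Then $u=f+Tu$. Hence \eqref{erroridentity} holds with $R=R_\delta$, and $\PP_Nf\equiv f$.

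Now let $f\in W_{p,b}$ with $s>m$. By \eqref{Tbound},
$$
\|u-f\|_{p,b_0}\le2\|Tf\|_{p,b_0}\le cN^{\beta_0-\beta}\|f\|_{p,b}.
$$
We write $u=f+Tf+T(u-f)$ and apply \eqref{Tbound} twice more, the second time from $W_{p,b_0}$ to $W_{p,b}$. This gives $\|u\|_{p,b}\le c\|f\|_{p,b}$. For the masks $a$ in part (a), it follows from \eqref{erroridentity}, \eqref{jackson}, and \eqref{Tbound} that
$$
\|f-\PP_Nf\|_{p,a}\le\|u-\sigma_Nu\|_{p,a}+\|Tu\|_{p,a}\le cN^{\gamma-\beta}\|f\|_{p,b}.
$$
Since $\PP_N$ is the identity on $\Pi_{N/2}$, this proves \eqref{mainest}. The cases $a=b$ and $a=1$ give $K(N,1/N)\le c$.

Finally, \eqref{Rbound} shows that Theorem~\ref{abstracttheo} applies with $\delta=\eta_m/2$. It yields \eqref{hilbertest} when $N\eta_m$ exceeds a constant. In the remaining range, \eqref{hilbertest} follows from $K(N)\le c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lowertheo}]
In case (i), let $x$ be an endpoint of the segment. In case (ii), let $x$ be any point of $Z$. There is a non-zero $\xi\in\Lambda_Z$ which annihilates all polynomials of degree $\le d$ in the normal coordinates at $x$. In case (i), the segment is straight in these coordinates, and we take a divided difference of order $d+1$ along it. In case (ii), we count dimensions.

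Since $K(N)\ge1$, we may assume that $N\delta\le1$. Let $P\in\Pi_N$. Then $P=\sigma_1P+\sum_{2\le2^j<4N}\tau_{2^j}P$. By \eqref{pointwise}, $\|P\|_{C^i(\XX)}\le cN^{i-s}\|P\|_{p,b}$ for each fixed integer $i>s$. So on $|v|\le2$, the derivatives of $P_{x,\delta}$ of any fixed order $i\ge d+1$ are bounded by $cB$, where
$$
B=\delta^s(N\delta)^{d+1-s}\|P\|_{p,b}.
$$
Let $Q$ be the Taylor polynomial of $P_{x,\delta}$ of degree $d$ at the origin. By Taylor's theorem, the derivatives of $P_{x,\delta}-Q$ of any fixed order $i\ge0$ are bounded by $cB$ on $|v|\le2$. Let $u$ vanish outside $\BB(x,2\delta)$ and satisfy
$$
u_{x,\delta}(v)=h(|v|/2)\big(P_{x,\delta}(v)-Q(v)\big).
$$
Then $\xi(u)=\xi(P)$. Lemma~\ref{bumplemma} and \eqref{onescale} give $\|u\|_{p,b}\le c\delta^{-s}B$. If $\|\xi\|$ denotes the norm of $\xi$ on $W_{p,b}$, then $0<\|\xi\|<\infty$, and we have shown that
$$
|\xi(P)|\le c(N\delta)^{d+1-s}\|\xi\|\,\|P\|_{p,b},\qquad P\in\Pi_N.
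$$
Suppose that $K(N)<\infty$. For each $f$ with $\|f\|_{p,b}\le1$, there is $P\in\Pi_N$ with $\xi(P)=\xi(f)$ and $\|P\|_{p,b}\le2K(N)$. Taking the supremum over $f$, we get $\|\xi\|\le cK(N)(N\delta)^{d+1-s}\|\xi\|$. This is \eqref{lowerest}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{exacttheo}]
In this proof, \eqref{localnorm}, Proposition~\ref{repprop}, and Theorem~\ref{maintheo} are used with $m=\ell$. We have $r\le\eta_\ell/(\ell+2)$, so Proposition~\ref{repprop} applies at every scale $\delta_j$, and $Y$ is $(\ell+1,r)$-sparse.

\emph{Step 1: the clusters decouple.} Suppose that a cluster has weight at least $\ell+2$. Adding one adjacent node at a time, we find a connected subset with at most $\ell+2$ nodes and weight at least $\ell+2$. Its diameter is at most $(\ell+1)r<\eta_\ell$, contrary to \eqref{etadef}.

For fixed $\xi$, the moments $\delta_j^s\xi(\psi_{y,\delta_j,\alpha})$ are $O(\delta_j^{s-k})$, so $[\xi]_0<\infty$. Since $\xi(f)=\xi(R_rf)$ for smooth $f$, we have $[\xi]_{1/N}>0$ if $\xi\ne0$. The function $\psi_{y,\delta_j,\alpha}$ vanishes to infinite order at all nodes outside the cluster of $y$. Writing $\xi=\sum_Z\xi_Z$ with $\xi_Z\in\Lambda_Z$, we therefore have $[\xi]_t^{p'}=\sum_Z[\xi_Z]_t^{p'}$. So the right side of \eqref{exactest} equals
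$$
\kappa=\max_{0\ne\xi\in\Lambda_Y}[\xi]_0/[\xi]_{1/N}\ge1.
$$

\emph{Step 2: synthesis.} For a finitely supported array $\mathbf z=(z_{j,y,\alpha})$, let
$$
\mathcal S\mathbf z=\sum_{j,y,\alpha}z_{j,y,\alpha}\,\delta_j^s\,\psi_{y,\delta_j,\alpha}.
$$
By \eqref{atomest}, \eqref{synthesis}, and the inequality $\delta_j\le r$,
\begin{equation}\label{Sbound}
\tn\mathcal S\mathbf z\tn_r\le c\|\mathbf z\|_{\ell^p}.
\end{equation}
Fix a mask $b_1$ of type $\beta_1>\max(\beta,\ell+q)$. If $\mathbf z$ is supported on the indices with $\delta_j\ge1/N$, the same two estimates give
\begin{equation}\label{Sboundhigh}
\|\mathcal S\mathbf z\|_{p,b_1}\le cN^{\beta_1-\beta}\|\mathbf z\|_{\ell^p}.
\end{equation}

\emph{Step 3: analysis.} Let $f\in W_{p,b}$. Put $f_0=\sigma_{4/r}f$, and $f_j=\tau_{4/\delta_j}f$ for $j\ge1$. Then $f=\sum_jf_j$ in $C^k(\XX)$, because $s>k$. With $\varphi=|f^{(b)}|+r^{-\beta}|f|$, we obtain from \eqref{derloc} for $j=0$, and from \eqref{pointwise} for $j\ge1$, that
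$$
\delta_j^{-s}|f_j|_{y,\delta_j}\le c\delta_j^{-q/p'}\int\omega_{y,\delta_j}\varphi\,d\mu^*.
$$
By \eqref{analysis}, the array on the left has $\ell^p$ norm at most $c\tn f\tn_r$. For $\xi\in\Lambda_Y$, Proposition~\ref{repprop} gives
$$
|\xi(f)|=\Big|\sum_j\xi(R_{\delta_j}f_j)\Big|\le c\sum_{j,y,\alpha}\delta_j^{-s}|f_j|_{y,\delta_j}\,\big|\delta_j^s\xi(\psi_{y,\delta_j,\alpha})\big|.
$$
If $f\in\Pi_N$, then $f_j=0$ whenever $\delta_j<1/N$, since $g$ vanishes on $[-1/4,1/4]$. H\"older's inequality now yields
\begin{equation}\label{xibound}
|\xi(f)|\le c[\xi]_0\tn f\tn_r\quad(f\in W_{p,b}),\qquad
|\xi(P)|\le c[\xi]_{1/N}\tn P\tn_r\quad(P\in\Pi_N).
\end{equation}

\emph{Step 4: the upper bound.} Let $f\in W_{p,b}$ and $F=f-\sigma_Nf$. Since $1/r\le N$, \eqref{jackson} gives $\tn F\tn_r\le c\|f\|_{p,b}$. By \eqref{xibound},
$$
|\xi(F)|\le c\kappa\|f\|_{p,b}\,[\xi]_{1/N},\qquad \xi\in\Lambda_Y.
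$$
The moments with $\delta_j\ge1/N$ embed $(\Lambda_Y,[\,\cdot\,]_{1/N})$ isometrically in a finite dimensional $\ell^{p'}$ space. By the Hahn--Banach theorem, there is an array $\mathbf z$, supported on these indices, such that $\|\mathbf z\|_{\ell^p}\le c\kappa\|f\|_{p,b}$ and $u=\mathcal S\mathbf z$ satisfies $u\equiv F$.

We apply Theorem~\ref{maintheo}(a) to $u\in W_{p,b_1}$, once with $a=b$ and once with $a=1$. Together with \eqref{Sboundhigh}, it gives
$$
\tn u-\PP_Nu\tn_r\le cN^{\beta-\beta_1}\|u\|_{p,b_1}\le c\|\mathbf z\|_{\ell^p}.
$$
The polynomial $P=\sigma_Nf+\PP_Nu\in\Pi_N$ satisfies $P\equiv f$. By \eqref{Sbound},
$$
\tn f-P\tn_r\le\tn F\tn_r+\tn u\tn_r+\tn u-\PP_Nu\tn_r\le c\kappa\|f\|_{p,b}.
$$
Thus $K(N,r)\le c\kappa$.

\emph{Step 5: the lower bound.} Let $\mathbf z$ be finitely supported with $\|\mathbf z\|_{\ell^p}\le1$. By \eqref{Sbound} and the definition of $K(N,r)$, there is $P\in\Pi_N$ with $P\equiv\mathcal S\mathbf z$ and $\tn P\tn_r\le cK(N,r)$. By \eqref{xibound}, $|\xi(\mathcal S\mathbf z)|\le cK(N,r)[\xi]_{1/N}$. The supremum of the left side over $\mathbf z$ is $[\xi]_0$. Hence $\kappa\le cK(N,r)$, and \eqref{exactest} is proved.

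Under the additional hypothesis, $P\equiv f$ implies that $f-P$ has a zero in every ball of radius $Dr$. Lemma~\ref{zerolemma} gives $\tn f-P\tn_r\le(1+cD^\beta)\|f-P\|_{p,b}$. Therefore $K(N)\le K(N,r)\le(1+cD^\beta)K(N)$.
\end{proof}

\section{Examples}\label{examplesect}

In all three examples, the data are the values of the function at the nodes.

\begin{example}
\textbf{Random nodes.} Let $M$ nodes be drawn independently from $\mu^*$, and let $s>m$. For $t\le r_0$, the probability that $\eta_m<t$ is at most $M^{m+2}(ct^q)^{m+1}$. Also, $\dim\Pi_N\sim N^q$ by Weyl's law. So with probability at least $1-\epsilon$, Theorem~\ref{maintheo} applies with
$$
\dim\Pi_N\le c(\epsilon)M^{1+1/(m+1)}.
$$
The minimal separation is typically of order $M^{-2/q}$, so the degree in \cite{CGM} corresponds to a dimension of order $M^2$ for every $\beta$.
\end{example}

\begin{example}\label{sharpexample}
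\textbf{The smoothness condition.} Let $m\ge1$, and place $m+1$ nodes on a geodesic segment of length $\delta$. Then $\eta_m=r_0$ for every $\delta$. Fix $N\ge C_m/r_0$ and let $\delta\to0$. If $0<s<m$, then $K(N)\to\infty$ by Theorem~\ref{lowertheo}(i).

If $s=m$ and $1<p<\infty$, we apply Theorem~\ref{exacttheo} with $\ell=m$, $r=r_0/C_m$, and a fixed $D>\operatorname{diam}(\XX)/r$. Let $\xi$ be the divided difference of order $m$ along the segment. Since $|\xi(f)|\le c\|f\|_{C^m}$, the quantity $[\xi]_{1/N}$ stays bounded. Let $\zeta$ be the unit tangent to the segment at a node $y$. Then $\delta_j^m\xi(\psi_{y,\delta_j,\alpha})=\zeta^\alpha$ whenever $|\alpha|=m$ and $\delta_j\ge2\delta$. So $[\xi]_0\to\infty$, and again $K(N)\to\infty$.

Thus the conclusion of Theorem~\ref{maintheo} fails for $q/p<\beta<m+q/p$, and also for $\beta=m+q/p$ when $1<p<\infty$.
\end{example}

\begin{example}\label{tripleexample}
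\textbf{The shape of a cluster.} Let $\XX$ be the flat two dimensional torus, $1<p<\infty$, and $1<s<2$. Take a square grid of spacing $H\le1$, and replace each grid point by a translate of the triple $(-\delta,0)$, $(\delta,0)$, $(0,\epsilon)$, where $0\le\epsilon\le\delta\le H/100$. We take $\ell=2$ and $r=\eta_2/C_2\sim H$, and assume that $1/r\le N\le1/(4\delta)$. The clusters are the triples, and a functional on one of them has the form
$$
\xi(f)=z_0f(0,\epsilon)+z_1\frac{f(\delta,0)-f(-\delta,0)}{2\delta}+z_2\big(f(\delta,0)+f(-\delta,0)-2f(0,\epsilon)\big).
$$
In coordinates centered at $(0,\epsilon)$, its values on $1,x_1,x_2,x_1^2,x_1x_2,x_2^2$ are
$$
z_0,\quad z_1,\quad -2\epsilon z_2,\quad 2\delta^2z_2,\quad -\epsilon z_1,\quad 2\epsilon^2z_2.
$$
For $\delta_j\ge4\delta$, the cutoffs equal $1$ on the triple, and moving the center to another node changes the norm of the scaled moments by a bounded factor. Summing geometric series, we find for $4\delta\le t\le r$ that
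$$
[\xi]_t\sim|z_0|r^s+(|z_1|+\epsilon|z_2|)r^{s-1}+|z_2|\delta^2t^{s-2}.
$$
The scales below $4\delta$ contribute at most $c\delta^s(|z_0|+|z_1|/\delta+|z_2|)$, so $[\xi]_0\sim[\xi]_{4\delta}$. Theorem~\ref{exacttheo} gives
$$
K(N)\sim1+\frac{\delta^s}{\epsilon H^{s-1}+\delta^2N^{2-s}}.
$$
As $\delta/H\to0$, a degree of order $1/H$ is therefore sufficient if and only if $\epsilon/H\ge c(\delta/H)^s$. Collinear triples need a degree of order $1/\delta$. The mutual distances are comparable in all these cases, so a criterion which sees only their orders of magnitude cannot be exact on this manifold.
\end{example}

\section{Conclusions}

On a compact manifold, arbitrary derivative data of order at most $m$ can be interpolated, with near best approximation in $W_{p,b}$, by diffusion polynomials of degree $\sim\eta_m^{-1}$ whenever $\beta>m+q/p$. This replaces the minimal separation in \cite{CGM} by a quantity which ignores clusters of weight at most $m+1$, and it removes the hypothesis on dual functions. Theorem~\ref{lowertheo} and Example~\ref{sharpexample} show that the result is sharp.

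For $1<p<\infty$, Theorem~\ref{exacttheo} reduces the best constant $K(N,r)$ to problems of bounded size for every scheme. It does the same for $K(N)$ when function values are given densely at the scale $r$. We have not obtained such a formula for $K(N)$ without this density hypothesis, or for $p=1,\infty$.

\begin{thebibliography}{99}

\bibitem{AI} S.~A. Avdonin and S.~A. Ivanov, Exponential Riesz bases of subspaces and divided differences, \emph{St. Petersburg Math. J.} 13 (2002), 339--351.

\bibitem{BKL} C.~Baiocchi, V.~Komornik, and P.~Loreti, Ingham--Beurling type theorems with weakened gap conditions, \emph{Acta Math. Hungar.} 97 (2002), 55--95.

\bibitem{BDGY} D.~Batenkov, L.~Demanet, G.~Goldman, and Y.~Yomdin, Conditioning of partial nonuniform Fourier matrices with clustered nodes, arXiv:1809.00658.

\bibitem{CGM} S.~Chandrasekaran, C.~H. Gorman, and H.~N. Mhaskar, Minimum Sobolev norm interpolation of derivative data, arXiv:1710.01419.

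\bibitem{CJM} S.~Chandrasekaran, K.~R. Jayaraman, and H.~N. Mhaskar, Minimum Sobolev norm interpolation with trigonometric polynomials on the torus, \emph{J. Comput. Phys.} 249 (2013), 96--112. See also arXiv:1011.5448.

\bibitem{EKS} P.~Erd\H{o}s, A.~Kro\'o, and J.~Szabados, On convergent interpolatory polynomials, \emph{J. Approx. Theory} 58 (1989), 232--241.

\bibitem{FM} F.~Filbir and H.~N. Mhaskar, A quadrature formula for diffusion polynomials corresponding to a generalized heat kernel, \emph{J. Fourier Anal. Appl.} 16 (2010), 629--657.

\bibitem{FJ} M.~Frazier and B.~Jawerth, A discrete transform and decompositions of distribution spaces, \emph{J. Funct. Anal.} 93 (1990), 34--170.

\bibitem{GS} L.~Gass and M.~Stecconi, The number of critical points of a Gaussian field: finiteness of moments, \emph{Probab. Theory Related Fields} 190 (2024).

\bibitem{HR} T.~Hangelbroek and C.~Rieger, Extending error bounds for radial basis function interpolation to measuring the error in higher order Sobolev norms, arXiv:2302.07306.

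\bibitem{Kergin} P.~Kergin, A natural interpolation of $C^K$ functions, \emph{J. Approx. Theory} 29 (1980), 278--293.

\bibitem{KP} T.~Kilgore and J.~Prestin, A theorem of Gopengauz type with added interpolatory conditions, \emph{Numer. Funct. Anal. Optim.} 15 (1994).

\bibitem{Kord} Yu.~A. Kordyukov, $L^p$-theory of elliptic differential operators on manifolds of bounded geometry, \emph{Acta Appl. Math.} 23 (1991), 223--260.

\bibitem{KN} S.~Kunis and D.~Nagel, On the smallest singular value of multivariate Vandermonde matrices with clustered nodes, arXiv:1907.07119.

\bibitem{Li1} W.~Li, Generalization error of minimum weighted norm and kernel interpolation, arXiv:2008.03365.

\bibitem{Li2} W.~Li, Nonharmonic multivariate Fourier transforms and matrices: condition numbers and hyperplane geometry, arXiv:2407.10313.

\bibitem{MNSW} H.~N. Mhaskar, F.~J. Narcowich, N.~Sivakumar, and J.~D. Ward, Approximation with interpolatory constraints, \emph{Proc. Amer. Math. Soc.} 130 (2002), 1355--1364.

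\bibitem{MM} C.~A. Micchelli and P.~Milman, A formula for Kergin interpolation in $\RR^k$, \emph{J. Approx. Theory} 29 (1980), 294--296.

\bibitem{NSWW} F.~J. Narcowich, X.~Sun, J.~D. Ward, and H.~Wendland, Direct and inverse Sobolev error estimates for scattered data interpolation via spherical basis functions, \emph{Found. Comput. Math.} 7 (2007), 369--390.

\bibitem{NWW} F.~J. Narcowich, J.~D. Ward, and H.~Wendland, Sobolev bounds on functions with scattered zeros, with applications to radial basis function surface fitting, \emph{Math. Comp.} 74 (2005), 743--763.

\bibitem{SL} Z.~Sun and L.~Ling, Inverse inequalities for kernel-based approximation on bounded domains and Riemannian manifolds, arXiv:2508.05376.

\end{thebibliography}
\end{document}
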